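# Exact Subproblem Solutions Can Make a BFGS Trust Region Algorithm as Slow as Steepest Descent on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Ma (J. Comput. Math. 32 (2014), pp. 476–490) proposed a nonmonotone trust region algorithm with BFGS matrices. Their formula for the trial step shortens the quasi-Newton step to the trust region radius. This radial step is in general not the solution of the subproblem, and we prove that it can be far better than that solution. Our results concern strongly convex quadratics, exact arithmetic, $B_0=I$, and updates at accepted steps only. For every choice of the parameters, including the monotone case, we construct problems with condition number $\kappa$ and dimension proportional to $\kappa$ on which exact steps need $\Omega(\kappa)$ iterations to halve the error in $f$, while radial steps need $O(\log^3\kappa)$. Among all Hessians with spectrum in $[L/\kappa,L]$, where $L$ is a suitable constant, the worst-case iteration count is of order $\kappa$ for exact steps and at most $\sqrt\kappa$ for radial steps, up to logarithmic factors.

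*Mathematics subject classification:* 90C30, 90C53, 65K05.

*Key words:* Nonmonotone trust region method; BFGS update; Trust region subproblem; Iteration complexity.

## 1. Introduction

Trust region methods for the problem

$$\min_{x\in\Re^n}f(x)\tag{1.1}$$

obtain a trial step $d_k$ from the subproblem

$$\min_d\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\qquad s.t.\quad\|d\|\le\Delta_k,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. The step is judged by comparing the change in $f$ with $Pred_k=-\phi_k(d_k)$.

Grippo, Lampariello and Lucidi [2] allowed $f$ to increase during a line search, and Deng et al. [3] carried this idea over to trust regions. Zhang and Hager [4] used an average of past values as the reference value. Gu and Mo [5] simplified it to

$$D_0=f_0,\qquad D_{k+1}=\eta D_k+(1-\eta)f_{k+1},\tag{1.3}$$

where $f_k=f(x_k)$. Liu and Ma [1] built a trust region algorithm on the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{Pred_k}\tag{1.4}$$

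and tested it with BFGS matrices. Their one explicit formula for the trial step is

$$d_k=\min\{1,\Delta_k/\|p_k\|\}\,p_k,\qquad p_k=-B_k^{-1}g_k.\tag{1.5}$$

They present it as the solution of (1.2) when $B_k$ is diagonal and positive definite. However, when $\|p_k\|>\Delta_k$, it solves (1.2) only if $g_k$ is an eigenvector of $B_k$. We call (1.5) the *radial step*, and the true solution the *exact step*.

The algorithm of [1] is intended for large problems, where asymptotic convergence theorems say little about the cost. It is therefore natural to ask how many iterations it needs, and whether the difference between the two steps matters. Standard theory [7] measures a step by its predicted reduction, and by that measure the exact step is the best one.

Iteration counts for BFGS have mostly been studied without a trust region. With exact line searches on a quadratic, it reproduces the conjugate gradient method [8]. Powell [9] examined unit steps on quadratics in two variables. Explicit rates are given in [10] for unit steps and in [11, 12] for Wolfe searches. An $O(\varepsilon^{-1/2})$ bound for Wolfe searches on a class of composite functions is reported in [13]. Xie [14] analyzed Wolfe searches through an identity for the distance to the minimizer in the BFGS metric, which we use in Section 3. The slow examples in [15, 16] use specially interpolated objectives, together with exact Hessians or prescribed matrices. We know of no earlier example in which solving (1.2) exactly makes BFGS slow on a convex quadratic.

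In this paper, we take $B_0=I$ and a quadratic $f$ whose Hessian has its spectrum in $[L/\kappa,L]$, where $1\le L\le\kappa$. We prove the following.

* For a constant $L$ that depends only on the parameters of the algorithm, exact steps can need $\Omega(\kappa)$ iterations to halve the error. The Hessian is diagonal, its order is proportional to $\kappa$, and all eigenvalues but one lie in $[2L/3,L]$. The result also covers the monotone algorithm and radius rules with several cases (Theorem 5.1).
* On the same problems, the algorithm of [1] with radial steps needs $O(\log^3\kappa)$ iterations (Corollary 5.1).
* For fixed $L$ and up to logarithmic factors, radial steps never need more than $\sqrt\kappa$ iterations, and exact steps never need more than $\kappa$. If $L=1$, exact steps also satisfy the $\sqrt\kappa$ bound (Theorem 3.1).

Thus the exact step can reduce BFGS to the worst-case order of steepest descent, while the radial step retains that of conjugate gradients.

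Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 constructs a slow sequence of exact steps with prescribed radii. Section 5 shows that the algorithm generates this sequence, and Section 6 concludes.

## 2. The Nonmonotone BFGS Trust Region Algorithm

For positive definite $B_k$, the exact step is characterized by [6]

$$(B_k+\lambda_kI)d_k=-g_k,\quad\lambda_k\ge0,\quad\|d_k\|\le\Delta_k,\quad\lambda_k(\Delta_k-\|d_k\|)=0.\tag{2.1}$$

The exact and radial steps both have length $\min\{\Delta_k,\|p_k\|\}$.

**Algorithm 2.1.** ([1])

**Step 0** Choose $\eta\in[0,1)$, $\mu\in(0,1)$, $0<c_1<1<c_2$, $\Delta_0>0$, $x_0$ and $B_0$. Set $k:=0$.

**Step 1** If $g_k=0$, stop. Otherwise compute the exact step or the radial step $d_k$. The same choice is used throughout.

**Step 2** Compute $\rho_k$ by (1.4). If $\rho_k<\mu$, set $x_{k+1}=x_k$, $B_{k+1}=B_k$ and $\Delta_{k+1}=c_1\|d_k\|$.

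**Step 3** If $\rho_k\ge\mu$, set $s_k=d_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$, $\Delta_{k+1}=c_2\|d_k\|$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2.2}$$

**Step 4** Compute $D_{k+1}$ by (1.3). Set $k:=k+1$ and go to Step 1.

The value $\eta=0$ gives the monotone algorithm. In [1], the second term of (2.2) is misprinted with a plus sign. The sign correction of $y_k$ used there is inactive under the following assumption.

**Assumption 2.1.** *$B_0=I$, and $f(x)=\frac12x^TAx$ with $(L/\kappa)I\preceq A\preceq LI$ and $1\le L\le\kappa$.*

Translating $x$ or adding a constant to $f$ does not affect the algorithm. Any initial matrix $bI$, such as $|f_0|I$ in [1], is reduced to $I$ by dividing $f$ by $b$. We write

$$\gamma_k=g_k^TB_k^{-1}g_k,\qquad Y_k=x_k^TB_kx_k,\qquad\hat B_k=A^{-1/2}B_kA^{-1/2}.$$

**Lemma 2.1.** *Suppose that Assumption 2.1 holds.*

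(a) *We have $f_k\le D_k\le D_{k-1}$ and $D_{k-1}-D_k\ge(1-\eta)(D_k-f_k)$. If $d_k$ is accepted, then $D_k-D_{k+1}\ge(1-\eta)\mu Pred_k$.*

(b) *We have $A/L\preceq B_k\preceq(\kappa/L)A$.*

(c) *We have $Y_{k+1}\le Y_k+2f_{k+1}$. If $d_k$ is accepted and parallel to $p_k$, then*

$$0\le Y_{k+1}-Y_k+4f_k^2/\gamma_k\le2f_{k+1}.\tag{2.3}$$

*Proof.* Part (a) follows by induction from

$$D_k-D_{k+1}=(1-\eta)(D_k-f_{k+1}),\qquad D_{k+1}-f_{k+1}=\eta(D_k-f_{k+1}).\tag{2.4}$$

Let $v$ be the unit vector along $A^{1/2}s_k$. The inverse form of (2.2) is

$$\hat B_{k+1}^{-1}=(I-vv^T)\hat B_k^{-1}(I-vv^T)+vv^T.\tag{2.5}$$

Since $\hat B_0^{-1}=A$ and $1\in[L/\kappa,L]$, this proves (b), a fact that goes back to Fletcher [17].

The sum of the first two terms of (2.2) annihilates $s_k$. This gives the identity of [14, Lemma 2],

$$Y_{k+1}=Y_k-\frac{(x_k^TB_ks_k)^2}{s_k^TB_ks_k}+\frac{(x_{k+1}^TAs_k)^2}{s_k^TAs_k}.$$

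The last term is at most $2f_{k+1}$. The middle fraction equals $4f_k^2/\gamma_k$ when $s_k$ is parallel to $p_k$. □

## 3. Upper Bounds

Let $x_0\ne0$ and $\varepsilon\in(0,1/2]$. Let $T$ be any integer such that $f_k>\varepsilon f_0$ for all $k\le T$, and put

$$\ell=\log(\kappa/\varepsilon)+\max\{0,\log(\|x_0\|/\Delta_0)\}.$$

In this section, all constants depend only on $\eta,\mu,c_1,c_2$. We call iteration $k$ *productive* if $d_k$ is accepted and either $d_k=p_k$ or $d_{k-1}$ was rejected.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds. There are constants $C,c>0$ such that any $C\ell$ consecutive iterations before $T$ include a productive one. At a productive iteration,*

(a) *$Pred_k\ge cf_k/\kappa$ for exact steps;*

(b) *$Pred_k\ge c\gamma_k/L$ for radial steps, and also for exact steps if $L=1$.*

*Proof.* By Lemma 2.1(b),

$$\sqrt\varepsilon\,\kappa^{-3/2}\|x_0\|\le\|p_k\|\le\kappa^{3/2}\|x_0\|,\qquad\gamma_k\ge\|p_k\|^2/\kappa.$$

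Put $\alpha_k=\|d_k\|/\|p_k\|$. Both steps satisfy $Pred_k\ge\alpha_k\gamma_k/2$. The actual decrease in $f$ is $Pred_k-\frac12d_k^T(A-B_k)d_k$, and $D_k\ge f_k$. Hence a rejection implies

$$(1-\mu)\alpha_k\gamma_k\le2(1-\mu)Pred_k<d_k^TAd_k,\tag{3.1}$$

and so $\alpha_k>(1-\mu)\kappa^{-2}$. Consequently, the logarithms of all trial step lengths lie in an interval of length $O(\ell)$.

A stretch without productive iterations consists of accepted boundary steps followed by rejections. The lengths grow by the factor $c_2$ in the first part and shrink by the factor $c_1$ in the second. This proves the first assertion.

An exact step satisfies $Pred_k=\frac12d_k^TB_kd_k+\lambda_k\|d_k\|^2$. Therefore

$$Pred_k\ge\tfrac12g_k^T(B_k+\lambda_kI)^{-1}g_k\ge\frac{Lf_k}{(1+\lambda_k)\kappa}.$$

If $d_k=p_k$, then $\lambda_k=0$. If $d_k$ is rejected, then $\lambda_k<L/(2-2\mu)$ by (3.1), and $Pred_{k+1}\ge c_1Pred_k$ by convexity of the model. This proves (a).

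For a rejected radial step, (3.1) and $p_k^TAp_k\le L\gamma_k$ give $\alpha_k>(1-\mu)/L$. Since $\alpha_{k+1}=c_1\alpha_k$, we obtain (b) for radial steps. If $L=1$, then $B_k\succeq A$ and no step is rejected. Every productive iteration then has $d_k=p_k$, and (b) holds again. □

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Then Algorithm 2.1 satisfies*

(i) *$T=O(\kappa\ell^2)$ with exact steps;*

(ii) *$T=O(\sqrt\kappa\,\ell^2+L\ell^3)$ with radial steps, and also with exact steps if $L=1$;*

(iii) *$T=O(L^2\ell^3)$ with radial steps, if exactly one eigenvalue of $A$ is less than 1.*

*Proof.* Since $D_T>\varepsilon D_0$, we have

$$\sum_{k<T}(1-D_{k+1}/D_k)\le\ell.\tag{3.2}$$

By Lemma 2.1(a), only $O(\ell)$ indices $k\le T$ have $f_k<D_k/2$. Let $\mathcal P$ be the set of productive $k<T$ with $f_k\ge D_k/2$. Lemma 3.1 gives

$$T=O(\ell|\mathcal P|+\ell^2).\tag{3.3}$$

(i) Lemma 3.1(a) and (3.2) give $|\mathcal P|=O(\kappa\ell)$.

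(ii) Lemma 3.1(b) and (3.2) give $\sum_{\mathcal P}\gamma_k/D_k=O(L\ell)$. By Lemma 2.1(c), summation by parts and $Y_k\le2\kappa D_k/L$,

$$\sum_{\mathcal P}\frac{D_k}{\gamma_k}\le\sum_{k<T}\frac{Y_k-Y_{k+1}+2f_{k+1}}{D_k}\le2T+\frac{2\kappa}L(1+\ell).$$

The Cauchy–Schwarz inequality yields $|\mathcal P|^2=O(L\ell T+\kappa\ell^2)$. Substituting this in (3.3) proves (ii).

(iii) Let $\Lambda_k$ be the largest eigenvalue of $\hat B_k$. By (2.5) and interlacing, $1\le\Lambda_{k+1}\le\Lambda_k\le\kappa$, while the other eigenvalues do not decrease and remain at most 1. An accepted step changes the trace of $\hat B_k$ by $1-2f_k/\gamma_k$. For such a step, therefore,

$$\Lambda_{k+1}\le\Lambda_k+1-2f_k/\gamma_k.\tag{3.4}$$

Put $Z_k=2\Lambda_kD_k-Y_k\ge0$. By (3.4), the first inequality in (2.3) and $f_k\le D_k$,

$$Z_{k+1}\le Z_k+2D_k-2\Lambda_{k+1}(D_k-D_{k+1}).\tag{3.5}$$

This also holds at a rejection. Moreover, $I-\hat B_k/\Lambda_k\preceq\hat B_k^{-1}$. Hence, at a productive iteration $k\ge1$,

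$$Z_k/\Lambda_k\le2(D_k-f_k)+\gamma_k=O(L)(D_{k-1}-D_{k+1}).\tag{3.6}$$

Split the run into $O(\ell)$ intervals, on each of which $\Lambda_k\in[\Lambda/2,\Lambda]$ and $D_k\in[D/2,D]$ for some $\Lambda,D$. Let $[k_0,k_1]$ be one of them and put $J=k_1-k_0$. It suffices to show that $J=O(L^2\ell^2)$. We may assume that $J\ge C'L\ell^2$ with $C'$ large.

Put $R_k=D_k-D_{k_1}+D/\Lambda$. For productive $k\in(k_0,k_1)$, summing (3.5) and using (3.6) gives

$$R_{k-1}\le O(L)(R_{k-1}-R_{k+1})+3JD/\Lambda.$$

The sum of $1-R_{k+1}/R_{k-1}$ over the interval is $O(\ell)$. The first half of the interval contains $\Omega(J/\ell)$ productive indices. For one of them, $1-R_{k+1}/R_{k-1}=O(\ell^2/J)$, and hence $R_{k-1}\le6JD/\Lambda$.

Let $\mathcal P'$ consist of the indices of $\mathcal P$ in the second half of $[k_0,k_1)$, so that $|\mathcal P'|=\Omega(J/\ell)$. Lemma 3.1(b) now gives

$$\sum_{\mathcal P'}\gamma_j=O\big(LD\min\{1,J/\Lambda\}\big).$$

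Since $\gamma_j\ge2f_j/\Lambda\ge D/(2\Lambda)$ on $\mathcal P'$, it follows that $|\mathcal P'|=O(L\Lambda)$. By (3.4), $\sum_{\mathcal P'}1/\gamma_j=O(L\Lambda/D)$. The Cauchy–Schwarz inequality gives $|\mathcal P'|^2=O(L^2J)$, and so $J=O(L^2\ell^2)$. □

## 4. A Slow Sequence of Exact Steps

In this section, the radii are prescribed and every step is accepted. The problem has one flat coordinate and $N$ stiff coordinates, and the steps come in cycles of two. The first step of cycle $i$ overshoots in stiff coordinate $i$, whose curvature the matrix has not yet learned. The second step corrects the overshoot. Meanwhile coordinate $i+1$ has been amplified enough to take over. In Section 5, these overshoots will cause the rejections that keep the radius bounded.

### 4.1. The construction

Let radii $r_k\in[\underline r,\bar r]$, with $\underline r>0$, and numbers $w_i\in[2,3]$ be given. Put $\theta_i=r_{2i}/\sqrt{w_i}$. All implied constants in this section depend only on $\underline r$ and $\bar r$. In particular, they do not depend on $N$. Bounds on vectors and matrices are entrywise.

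Let $t>0$ be sufficiently small, depending only on $\underline r$ and $\bar r$, and set

$$\delta=t^6,\qquad\psi=t^8,\qquad\omega=t^9,\qquad\beta=t^{10},\qquad\nu=t^{12}/N.\tag{4.1}$$

Let $z_j\in[2,3)$ be 2 plus the fractional part of $j\sqrt2$.

Coordinates are written as superscripts and labelled $u,0,1,\ldots,N-1$, where $u$ is the flat one. A tilde denotes the vector of stiff coordinates, and $e_i$ is a stiff unit vector. It is convenient to work in scaled variables, with

$$f(x)=\tfrac12x^TAx,\quad A=\operatorname{diag}(\nu,z_0,\ldots,z_{N-1}),\quad M=\operatorname{diag}(1,\omega,\ldots,\omega),\quad B_0=tM.\tag{4.2}$$

The trust region is measured in the norm $\|d\|_M=\sqrt{d^TMd}$. Passing to the variable $M^{1/2}x$ and the objective $f/t$ restores the Euclidean norm and $B_0=I$.

The starting point is defined by $g_0=-(1,\xi_0,\ldots,\xi_{N-1})^T$, where $0\le\xi_j\le\psi^{j+1}$. For $k<2N$, let $s_k$ minimize the model subject to $\|s\|_M\le r_k$, with multiplier $\lambda_k$. Set $x_{k+1}=x_k+s_k$ and update by (2.2). We have

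$$g_k^u=-1+O(N\nu)=-1+O(t^{12}).\tag{4.3}$$

Thus all steps are nonzero, and $s_k$, $\lambda_k$, $B_k$ depend continuously on $\xi$. Write

$$h_k=B_ks_k=-g_k-\lambda_kMs_k,\qquad\sigma_k=y_k^Ts_k,\qquad\tau_k=h_k^Ts_k,$$

so that

$$B_k=tM+\sum_{k'<k}\Big(\frac{y_{k'}y_{k'}^T}{\sigma_{k'}}-\frac{h_{k'}h_{k'}^T}{\tau_{k'}}\Big).\tag{4.4}$$

For a given step $k$, we always put

$$i=\lfloor k/2\rfloor,\qquad m=\lceil k/2\rceil,\qquad v_k=x_{k+1}-x_{2i}.$$

Thus step $k$ belongs to cycle $i$, and the stiff coordinates $l<m$ are those already learned.

Let $\alpha_{k'k}=y_{k'}^Ts_k/\sigma_{k'}$ and $\alpha'_{k'k}=h_{k'}^Ts_k/\tau_{k'}$. Define polynomials in $z$ by $G_0=-1$, $G_{k+1}=G_k+zS_k$ and

$$H_k=-G_k-\omega\lambda_kS_k=\beta S_k+\sum_{k'<k}\big(\alpha_{k'k}zS_{k'}-\alpha'_{k'k}H_{k'}\big).\tag{4.5}$$

Since $\beta+\omega\lambda_k>0$, these equations determine $S_k$. By (4.4), the $j$th components of $s_k,g_k,h_k$ are $\xi_jS_k(z_j)$, $\xi_jG_k(z_j)$ and $\xi_jH_k(z_j)$.

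**Lemma 4.1.** *The vector $\xi$ can be chosen so that*

$$\max_{k\le2j}\ \psi^{-(j-\lfloor k/2\rfloor)}|s_k^j|=\theta_j,\qquad0\le j<N.\tag{4.6}$$

*Proof.* Define the continuous map

$$\Phi_j(\xi)=\theta_j\Big/\max_{k\le2j}\psi^{-(j-\lfloor k/2\rfloor)}|S_k(z_j)|.$$

On the box $0\le\xi_j\le\psi^{j+1}$, we have

$$t+\lambda_0=\|g_0\|_{M^{-1}}/r_0=(1+O(t^7))/r_0.\tag{4.7}$$

Hence $1/S_0=\omega(t+\lambda_0)=O(\omega)$, and $0<\Phi_j=O(\omega\psi^j)$. So $\Phi$ maps the box into itself. A fixed point, which exists by Brouwer's theorem, satisfies (4.6). □

We fix this $\xi$. Summing the steps shows that, for $j\ge m$,

$$s_k^j=O(\psi^{j-i}),\qquad g_k^j=O(\psi^{j-m+1}),\qquad h_k^j=O(\psi^{j-m+1}),\tag{4.8}$$

where the last estimate requires $\lambda_k=O(1)$.

**Lemma 4.2.** (a) *For $j\ne l$, we have $|z_j-z_l|\ge1/(4|j-l|)$. Among any $d+1$ consecutive nodes, the product of the distances from one node to the others is at least $22^{-d}$.*

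(b) *There is a symmetric matrix $W=(W_{jl})_{j,l\ge0}$ such that*

$$W_{jl}\ge2^{-(l-j)}+(j+1)^{-2/5}(l+1)^{-3/5}\qquad(j\le l),$$

$$W^2=O(W),\qquad\sum_lW_{jl}(l+1)^{-1/2}=O\big((j+1)^{-1/2}\big).$$

*Proof.* (a) If $d\ge1$ and $p$ is the integer nearest to $d\sqrt2$, then $|d\sqrt2-p|\ge1/(d\sqrt2+p)\ge1/(4d)$. Thus $d+1$ consecutive nodes are $1/(4d)$-separated. The product in question is at least $d!/(8d)^d\ge22^{-d}$.

(b) Let $V$ be the symmetric matrix given by the stated lower bound, and let $\varrho_j=(j+1)^{-1/2}$. Direct summation gives $V\varrho\le C\varrho$ for an absolute constant $C$. Put $W=\sum_{p\ge1}p^{-2}C^{1-p}V^p$. Then $W\ge V$ and $W\varrho\le2C\varrho$. Since $\sum_{a+b=p}a^{-2}b^{-2}\le16p^{-2}$, we also have $W^2\le16CW$. □

Let $W_i$ denote the $i$th column of $W$. Lemma 4.2(b) implies

$$W_{jl}=O(1),\qquad W_a^TW_i=O(1),\qquad e_i\le W_i,\qquad W_{i\pm1}=O(W_i).$$

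Put $\zeta_k=B_k^{uu}$, and let $b_k$ be the stiff part of column $u$ of $B_k$. We call step $k$ *regular* if it has the following properties.

* **(R1)** $\|s_k\|_M=r_k$, $|s_k^u-r_k|\le t$ and $|\lambda_k-1/r_k|\le2t$.
* **(R2)** For $l<m$, $|g_{k+1}^l|\le\delta W_{li}$ and $|g_{k+1}^l+b_k^lv_k^u|\le t\delta W_{li}$.
* **(R3)** If $k\ge1$, then $\beta/(4m)\le\zeta_k\le\beta/m$ and $|h_k^u-\zeta_kv_k^u|\le t\beta/m$.
* **(R4)** If $k=2i\ge2$, then $|\tau_k-\beta(s_k^i)^2-\zeta_k(s_k^u)^2|\le t\beta$.
* **(R5)** If $k=2i$, then $|s_k^i|=\theta_i$.

Step 0 is regular by (4.6) and (4.7). We prove by induction that all steps are regular. These conditions contain no unspecified constants, so the implied constants below do not grow during the induction.

If the steps concerned and all earlier steps are regular, then (4.8), (R1), (R2) and $y_k=As_k$ give

$$\tilde g_{2i},\quad\tilde h_{2i},\quad\tilde s_{2i}-s_{2i}^ie_i\ =O(\delta W_i),\tag{4.9}$$

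$$\tilde v_{2i+1},\quad\tilde s_{2i+1}+s_{2i}^ie_i,\quad\tilde h_{2i+1}+z_is_{2i}^ie_i\ =O(\delta W_i).\tag{4.10}$$

For step $2i$ itself, (4.9) uses only (R1) and (R2). Using (R3)–(R5) as well, we obtain

$$\begin{gathered}\sigma_{2i},\ \sigma_{2i+1},\ \tau_{2i+1}=z_i\theta_i^2+O(\delta),\qquad\tau_{2i}\asymp\beta\quad(i\ge1),\\ y_k^u=O(\nu),\qquad h_k^u=O\big(\beta/(i+1)\big)\quad(k\ge1).\end{gathered}\tag{4.11}$$

### 4.2. The matrices and the learned coordinates

**Lemma 4.3.** *Suppose that $1\le k<2N$ and that all steps before $k$ are regular. Then, for $l,l'<m\le j,j'$,*

$$\begin{gathered}B_k^{ll'}=z_l\mathbf 1_{l=l'}+O(t^2W_{ll'}),\qquad B_k^{lj}=O(\psi W_{lj}),\\ B_k^{jj'}=\beta\mathbf 1_{j=j'}+O(\psi^2W_{jj'}),\qquad b_k^j=O(\psi^{j-m+2}/m).\end{gathered}\tag{4.12}$$

*Moreover,*

$$\beta/\zeta_k=(1+O(t))(w_0+\cdots+w_{m-1}),\tag{4.13}$$

$$b_k=O(t\delta W_i),\qquad\sum_l|b_k^l|W_{li}=O(t\delta/m).\tag{4.14}$$

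*Proof.* We use (4.4), combining $tM$ and the term with $h_0$ into

$$B'=t\big(M-Ms_0s_0^TM/r_0^2\big).$$

Its entries are

$$B'^{uu}=\beta\|\tilde s_0\|^2/r_0^2,\qquad B'^{uj}=O(\beta\psi^j),\qquad B'^{jl}=\beta\mathbf 1_{j=l}+O(\beta\omega\psi^{j+l}).$$

*Proof of (4.12).* Consider a cycle $a<m$. By (4.9)–(4.11), each of the rank-one matrices formed from $y_{2a}$, $y_{2a+1}$ and $h_{2a+1}$ has stiff block $z_ae_ae_a^T+O(\delta W_aW_a^T)$. The last two occur together, with opposite signs. For $a\ge1$, the term formed from $h_{2a}$ has stiff block

$$O(\delta^2\beta^{-1}W_aW_a^T)=O(t^2W_aW_a^T).$$

Since $\sum_aW_aW_a^T=O(W)$, the first estimate follows.

For $j>a$, the $j$th components of $y_{2a}$, $y_{2a+1}$ and $h_{2a+1}$ are $O(\psi^{j-a})$, and that of $h_{2a}$ is $O(\psi^{j-a+1})$. Also $\psi^{j-a}=O(\psi W_{ja})$, $\delta\psi\le\beta$ and $\psi^2\le\beta$. Summing over $a$ gives the second and third estimates. By (4.11), cycle $a$ contributes $O(\psi^{j-a+1}/(a+1))$ to $b_k^j$. This gives the fourth.

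*Proof of (4.13).* We have $\beta/\zeta_1=(1+O(t))w_0$. For $1\le k'<k$,

$$\zeta_{k'+1}=\zeta_{k'}-(h_{k'}^u)^2/\tau_{k'}+O(\nu^2),$$

and $\nu=O(t^2\zeta_{k'})$. For odd $k'$, the change is $O(\zeta_{k'}^2)$, so $\beta/\zeta$ changes by $O(\beta)$. For $k'=2a$, regularity gives

$$\zeta_{k'+1}=\zeta_{k'}-(1+O(t))\frac{\zeta_{k'}^2w_a}{\beta+\zeta_{k'}w_a}.$$

Since $\zeta_{k'}w_a\le3\beta$, the quantity $\beta/\zeta$ increases by $(1+O(t))w_a$. Summation proves (4.13).

*Proof of (4.14).* Let $1\le a<m$. We have

$$\tilde h_{2a}=v_{2a-1}^u\,b_{2a-1}+O(t\delta W_a).$$

For components below $a$, this follows from (R2) for step $2a-1$. For the other components, it follows from (4.8) and (4.12).

Between $b_{2a-1}$ and $b_{2a+1}$, all terms of (4.4) other than the one with $h_{2a}$ contribute $O(\beta W_a/(a+1))$. Also $h_{2a}^u/\tau_{2a}=O(1/(a+1))$. Therefore

$$b_{2a+1}=(1-\pi_a)b_{2a-1}+O\Big(\frac{t\delta}{a+1}W_a\Big),\qquad\pi_a=\frac{v_{2a-1}^uh_{2a}^u}{\tau_{2a}},\tag{4.15}$$

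and $b_1=O(\beta W_0)$. By regularity and (4.13),

$$\frac{h_{2a}^u}{\tau_{2a}}=\frac{1+O(t)}{r_{2a}}\cdot\frac{w_a}{w_0+\cdots+w_a}.$$

Since $w_a\in[2,3]$ and $v_{2a-1}^u\ge r_{2a-2}$, it follows that $\pi_a=O(1/a)$ and

$$\pi_a\ge\frac3{5(a+1)}\cdot\frac{r_{2a-2}}{r_{2a}}\ge\frac{3(1+\log r_{2a-2}-\log r_{2a})}{5(a+1)}.$$

By summation by parts, the logarithms contribute $O(1)$ to any sum over consecutive $a$. Furthermore, $|1-\pi_a|\le\exp(-\pi_a)$ except at boundedly many indices, where $\pi_a=O(1)$. Hence

$$\prod_{a<a'<m}|1-\pi_{a'}|=O\big(((a+1)/m)^{3/5}\big).$$

Solving (4.15) gives

$$b_k=O(t\delta)\sum_{a<m}(a+1)^{-2/5}m^{-3/5}W_a\tag{4.16}$$

for $k=2m-1$. The same bound holds for $k=2m$, because $b_{2m}-b_{2m-1}=O(\beta W_{m-1}/m)$.

The coefficient of $W_a$ in the sum is $O(W_{ai})$, and it is also at most $(a+1)^{-1/2}m^{-1/2}$. By Lemma 4.2(b), these two bounds give the two parts of (4.14). □

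**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, step $k$ satisfies* (R1)–(R4).

*Proof.* Write $v=v_k$ and $\lambda=\lambda_k$. The vector $v-s_k$ is $0$ if $k$ is even and $s_{2i}$ if $k$ is odd. In the odd case $B_ks_{2i}=y_{2i}$. In both cases, therefore,

$$B_kv=-g_{2i}-\lambda Ms_k,\qquad h_k^u=(B_kv)^u+O(\nu).\tag{4.17}$$

We know that $v^u=O(1)$, that $v^j=O(\psi^{j-i})$ for $j\ge m$, and that $g_{2i}^l=O(\delta W_{li})$ for $l<m$.

Put $X=\max_{l<m}|v^l|/W_{li}$. By Lemma 4.3, row $l<m$ of (4.17) reads

$$g_{2i}^l+z_lv^l+\omega\lambda s_k^l+b_k^lv^u=O\big((t^2X+\psi)W_{li}\big).\tag{4.18}$$

Since $s_k^l=v^l+O(W_{li})$, we obtain

$$(2+\omega\lambda)X\le O(t^2X)+O(\delta+\omega\lambda).\tag{4.19}$$

In particular, $X=O(1)$. Row $u$, together with (4.12) and (4.14), gives

$$h_k^u-\zeta_kv^u=O\big((t\delta X+\psi^2)/m+\nu\big).\tag{4.20}$$

Thus $h_k^u=O(\delta)$, and by (4.3),

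$$\lambda s_k^u=-g_k^u-h_k^u=1+O(\delta).$$

So $\lambda>0$, $s_k^u>0$, and the constraint is active. Since $\tilde s_k=O(W_i)$, we have $(s_k^u)^2=r_k^2-O(\omega)$. This proves (R1).

Now (4.19) improves to $X=O(\delta)$. The right side of (4.20) becomes $O(t^2\beta/m)$, which with (4.13) proves (R3). Since $g_{k+1}^l=g_{2i}^l+z_lv^l$, equation (4.18) gives

$$g_{k+1}^l+b_k^lv^u=O(t^2\delta W_{li}).$$

With (4.14), this proves (R2). Finally, let $k=2i$ and expand $s_k^TB_ks_k$ by (4.8), (4.12) and (4.14). We get

$$\tau_k=\zeta_k(s_k^u)^2+\beta(s_k^i)^2+O(\delta^2).$$

Since $\delta^2=t^2\beta$, this proves (R4). □

### 4.3. Amplification of the next coordinate

It remains to show that the maximum in (4.6) is attained at $k=2j$. Some nodes are very close to one another, so we first estimate the polynomials on a circle away from the nodes. Let $\mathcal D$ be the disc $|z-5/2|\le1$, let $\Gamma$ be its boundary, and write $P_i=S_{2i}$.

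**Lemma 4.5.** *Suppose that $1\le m<N$ and that all steps before $2m$ are regular. Then for each $i<m$ there is a positive number $K_i\asymp1$ such that, on $\Gamma$,*

$$S_{2i+1}=O(|P_i|),\qquad P_{i+1}=\omega^{-1}K_i\,z(z-z_i)(1+O(t))P_i.\tag{4.21}$$

*Proof.* By Lemma 4.4, step $2m$ satisfies (R1)–(R4) and (4.9). Let $k\le2m$ belong to cycle $i$, and let $k'$ belong to an earlier cycle. Then $\tilde s_k=s_k^ie_i+O(\delta W_i)$. From (4.8)–(4.11), we obtain

$$\alpha_{k'k}=O(\delta),\qquad\alpha'_{k'k}=O(\delta)\ \ (k'\text{ odd}),\qquad\alpha'_{k'k}=O(1)\ \ (k'\text{ even}).\tag{4.22}$$

Indeed, $y_{k'}^Ts_k=O(\nu+\psi+\delta)$. For odd $k'$, $h_{k'}^Ts_k=O(\beta+\psi+\delta)$. For even $k'\ge2$, $h_{k'}^Ts_k=O(\beta+\psi^2+\delta^2)=O(\beta)$. Finally, $\alpha'_{0k}=s_0^TMs_k/r_0^2$.

We also have $\alpha'_{2i,2i+1}=O(1)$. For $i\ge1$, this is because $h_{2i}^Ts_{2i+1}=h_{2i}^Tv_{2i+1}-\tau_{2i}=O(\beta)$.

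Next put $\lambda=\lambda_{2i}$, $\lambda'=\lambda_{2i+1}$ and $\chi=1+\alpha_{2i,2i+1}$. By the secant equation and (4.17),

$$\chi\sigma_{2i}=s_{2i}^TB_{2i+1}v_{2i+1}=O(\beta)+\tilde s_{2i}^T\big(\tilde h_{2i}+\omega\lambda\tilde s_{2i}-\omega\lambda'\tilde s_{2i+1}\big).$$

Here $\tilde s_{2i}^T\tilde h_{2i}=O(\beta)$. For $i\ge1$ this follows from (4.11), and for $i=0$ from $\tilde h_0=\beta\tilde s_0$. Hence

$$\chi=\omega(\lambda+\lambda')/z_i+O(\beta).\tag{4.23}$$

We prove (4.21) by induction, together with the following bounds on $\Gamma$:

$$|H_{2a}|\le2\beta|P_a|,\qquad|S_{2a+1}|+|H_{2a+1}|\le|P_a|/t,\qquad|P_a|\le\psi|P_{a+1}|.\tag{4.24}$$

Assume that the first holds for $a\le i$ and the other two for $a<i$. This is true for $i=0$, since $H_0=\beta P_0$.

Let $E_k$ be the part of the sum in (4.5) that comes from cycles before that of $k$. By (4.22) and (4.24),

$$E_{2i+1}=O(\delta\psi/t)|P_i|=O(\beta)|P_i|.$$

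Since $-G_{2i+1}=H_{2i}+(\omega\lambda-z)P_i$, equation (4.5) gives

$$(\beta+\omega\lambda')S_{2i+1}=(\omega\lambda-\chi z+O(\beta))P_i.$$

Substituting (4.23), we find

$$P_i+S_{2i+1}=\big[(1+\lambda/\lambda')(1-z/z_i)+O(t)\big]P_i.\tag{4.25}$$

Thus $S_{2i+1}$ and $H_{2i+1}$ are $O(|P_i|)$, and then $E_{2i+2}=O(\delta/t)|P_i|$. Moreover, $G_{2i}=O(\omega)|P_i|$ and

$$(\beta+\omega\lambda_{2i+2})P_{i+1}=-G_{2i}-z(P_i+S_{2i+1})-E_{2i+2}.$$

On $\Gamma$, both $|z|$ and $|z-z_i|$ are at least $1/2$. Therefore (4.21) holds with

$$K_i=\frac{1+\lambda/\lambda'}{\lambda_{2i+2}z_i}.$$

It follows that $P_i=O(\omega)|P_{i+1}|$. Since $H_{2i+2}=\beta P_{i+1}+E_{2i+2}$, the bounds (4.24) hold for the next index. □

**Lemma 4.6.** *Under the hypotheses of Lemma 4.5, $|s_{2m}^m|=\theta_m$.*

*Proof.* Let $k\le2m$ belong to cycle $i$ and let $l<i$. Then $|s_k^l|=O(\delta)$, whereas $|s_{2l}^l|=\theta_l$. Dividing by $\xi_l$ gives

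$$|S_k(z_l)|\le|P_l(z_l)|.\tag{4.26}$$

Put

$$\Pi_i(z)=\prod_{l<i}(z-z_l),\qquad\Omega_i(z)=\sum_{l<i}\frac{t^{i-l}}{|z-z_l|}.$$

Then $\Omega_i=O(t)$ on $\Gamma$. By Lemma 4.2(a), also $\Omega_i(z_i)=O(t)$.

We construct functions $Q_0,\ldots,Q_m$, holomorphic and without zeros near $\mathcal D$, such that on $\mathcal D$,

$$|Q_{i+1}|\ge\omega^{-1}K_i|Q_i|,\qquad\Big|\frac{P_i}{\Pi_iQ_i}-1\Big|\le2\Omega_i.\tag{4.27}$$

The second inequality implies

$$\tfrac12|\Pi_iQ_i|(z_i)\le|P_i(z_i)|\le2|\Pi_iQ_i|(z_i).\tag{4.28}$$

Take $Q_0=P_0$, a nonzero constant. Suppose that $Q_0,\ldots,Q_i$ have been constructed, where $i<m$. Put

$$\bar Q=\omega^{-1}K_izQ_i,\qquad R=\frac{P_{i+1}}{\Pi_{i+1}\bar Q}.$$

By (4.21) and (4.27), $R=1+O(t)$ on $\Gamma$. Its only possible poles in $\mathcal D$ are simple poles at $z_0,\ldots,z_i$. By (4.26)–(4.28) and Lemma 4.2(a), the residue at $z_l$ has modulus at most

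$$\frac{2|Q_l(z_l)|}{|\bar Q(z_l)|\prod_{l<a\le i}|z_l-z_a|}\le(C\omega)^{i+1-l}\le t^{i+1-l},\tag{4.29}$$

where $C$ is a constant. So the sum $R_0$ of the principal parts satisfies $|R_0|\le\Omega_{i+1}$.

The function $F=R-R_0$ is holomorphic near $\mathcal D$. It equals $1+O(t)$ on $\Gamma$, and hence on $\mathcal D$ by the maximum principle. Set $Q_{i+1}=\bar QF$. Then $P_{i+1}/(\Pi_{i+1}Q_{i+1})=1+R_0/F$. Since $|z|\ge3/2$ and $|F|\ge2/3$ on $\mathcal D$, both parts of (4.27) follow.

Now let $k<2m$ belong to cycle $i$. The function $S_k/(\Pi_iQ_i)$ is $O(1)$ on $\Gamma$. As in (4.29), its residue at $z_l$ has modulus at most $t^{i-l}$. Subtracting the principal parts and applying the maximum principle, we bound its value at $z_m$ by

$$O(1)+\Omega_i(z_m)=O(m-i).$$

By (4.27), (4.28) and Lemma 4.2(a),

$$|S_k(z_m)|\le O(m-i)(C\omega)^{m-i}|P_m(z_m)|\le\psi^{m-i}|P_m(z_m)|,$$

because $\omega=t\psi$. Hence the maximum in (4.6) for $j=m$ is attained at $k=2m$. □

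Lemmas 4.4 and 4.6 complete the induction.

**Theorem 4.1.** *For all sufficiently small $t$, depending only on $\underline r$ and $\bar r$, and for every $N\ge1$, the steps $s_0,\ldots,s_{2N-1}$ are regular.* □

## 5. The Lower Bound for Exact Steps

We now choose $r_k$ and $w_i$ so that Algorithm 2.1 accepts precisely the steps of Section 4. The argument allows a more general radius rule.

**Assumption 5.1.** *Whenever $\|d_k\|=\Delta_k$, the next radius is $\Delta_{k+1}=c(\rho_k)\Delta_k$. Here $c(\cdot)$ is a positive nondecreasing step function with finitely many jumps, all at points less than 1. It satisfies $c(\rho)<1$ for $\rho<\mu$, and $c(1)>1$.*

This includes the rule of Algorithm 2.1 and the usual shrink, keep or enlarge rule without a cap on the radius. In this section, constants depend only on $\eta,\mu,\Delta_0$ and $c(\cdot)$. We call $\mu$ and the jump points the *thresholds*, and denote the largest of them by $\bar\mu<1$.

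Put $q_i=z_i/w_i\in[2/3,3/2]$. Consider the following scalar process, in which $\Sigma$ models $D_k-f_k$. It starts from $(\Delta,\Sigma)=(\Delta_0,0)$, and its cycle $i$ has two stages.

1. Compute $\bar\rho=(\Sigma+\Delta-q_i\Delta^2/2)/\Delta$. If $\bar\rho<\mu$, replace $(\Delta,\Sigma)$ by $(c(\bar\rho)\Delta,\eta\Sigma)$ and repeat this stage. Otherwise set $r_{2i}=\Delta$ and replace $(\Delta,\Sigma)$ by $\big(c(\bar\rho)\Delta,\ \eta(\Sigma+\Delta-q_i\Delta^2/2)\big)$.
2. Set $r_{2i+1}=\Delta$ and replace $(\Delta,\Sigma)$ by $\big(c(1)\Delta,\ \eta(\Sigma+\Delta+q_ir_{2i}^2/2)\big)$.

**Lemma 5.1.** *For any choice of the $w_i$, all values of $\Delta$ lie in a fixed interval $[\underline r,\bar r]$ with $\underline r>0$, and $0\le\Sigma=O(1)$. The $w_i$ can be chosen so that every computed $\bar\rho$ is at least a fixed positive distance from all thresholds.*

*Proof.* The test in stage 1 keeps $\Sigma$ nonnegative. If $\Delta\le1-\bar\mu$, then $\bar\rho\ge1-3\Delta/4>\bar\mu$, and the radius is enlarged. So stage 1 terminates, and

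$$\Delta\ge\min\{\Delta_0,(1-\bar\mu)\min_\rho c(\rho)\}.$$

Let $\Sigma$ be the value at the start of cycle $i$. Then $r_{2i}^2/3\le\Sigma+r_{2i}$, so $r_{2i}=O(1+\sqrt\Sigma)$. The value at the end of the cycle is at most

$$\eta(\Sigma+r_{2i}+r_{2i+1})\le\eta\Sigma+O(1+\sqrt\Sigma).$$

Since $\eta<1$, both $\Sigma$ and $\Delta$ are bounded.

Stage 1 is therefore repeated a bounded number of times. Given the state at the start of a cycle, only boundedly many pairs $(\Delta,\Sigma)$ can be tested, whatever $q_i$ is. For each pair, $\bar\rho$ is affine in $q_i$ with slope at most $-\underline r/2$. The admissible values of $q_i$ form an interval of length at least $1/3$. We can thus choose $q_0,q_1,\ldots$ in turn with a uniform margin. □

**Theorem 5.1.** *Let $\eta\in[0,1)$, $\mu\in(0,1)$ and $\Delta_0>0$, and let the radius rule satisfy Assumption 5.1. There are constants $L\ge3$ and $c_0\in(0,1)$ with the following property.*

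*For every $N\ge1$, there are a point $x_0\in\Re^{N+1}$ and a diagonal matrix $A$, with one eigenvalue $c_0/N$ and $N$ eigenvalues in $[2L/3,L]$, such that Algorithm 2.1 with $B_0=I$ and exact steps, applied to $f(x)=\frac12x^TAx$, satisfies*

$$f_k>\tfrac12f_0\qquad\text{for all }k\le2N.$$

*Proof.* Take $r_k$ and $w_i$ from Lemma 5.1 and apply the construction of Section 4, working in the scaled variables. Subscripts refer to that construction. We show that the algorithm makes the same decisions as the scalar process, and that $D-f=\Sigma+O(\sqrt t)$ throughout.

*Stage 1.* Suppose that the algorithm is at $x_{2i}$ with matrix $B=B_{2i}$. Write $s=s_{2i}$, $r=r_{2i}$, $\lambda=\lambda_{2i}$ and $\tau=\tau_{2i}$. Let $d$ be the exact step for a radius $\Delta=\varrho r$, where $\varrho\ge1$ and $\Delta\le2\bar r$. We claim that

$$d^u=\Delta+O(t),\qquad\|\tilde d-\varrho\tilde s\|=O(\sqrt t),\qquad Pred=\Delta+O(t).\tag{5.1}$$

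For $i=0$, we have $d=\varrho s$ and the claim is immediate. For $i\ge1$, the equation $g_{2i}=-Bs-\lambda Ms$ gives

$$\phi(d)=\tfrac12(d-s)^TB(d-s)-\tfrac12\tau-\lambda s^TMd.$$

From $\phi(d)\le\phi(\varrho s)$ and $\tau=O(\beta)$, we obtain

$$0\le\lambda(\varrho r^2-s^TMd)\le\tfrac12(\varrho-1)^2\tau=O(\beta).$$

Consequently,

$$\|d-\varrho s\|_M^2\le2\varrho(\varrho r^2-s^TMd)=O(\beta),\qquad Pred=\lambda\varrho r^2+O(\beta).$$

Since $\beta/\omega=t$, this proves (5.1).

If $\Delta\le\bar r$, the step lies on the boundary. Otherwise it would also be the exact step for the radius $2\Delta$, contrary to (5.1).

By (4.3), (4.9) and $z_i\theta_i^2=q_ir^2$, the actual decrease is

$$-g_{2i}^Td-\tfrac12d^TAd=\Delta-\tfrac12q_i\Delta^2+O(\sqrt t).$$

So the ratio (1.4) equals $\bar\rho+O(\sqrt t)$. For small $t$, Lemma 5.1 shows that the algorithm makes the same decision and chooses the same radius as the scalar process. The step that it eventually accepts has radius $r_{2i}$, and is therefore $s_{2i}$.

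*Stage 2.* The next trial step is $s_{2i+1}$. For $k=2i+1$, its predicted and actual reductions are

$$\tfrac12\tau_k+\lambda_kr_k^2\qquad\text{and}\qquad\tau_k-\tfrac12\sigma_k+\lambda_kr_k^2.$$

By (4.11), both equal $r_{2i+1}+q_ir_{2i}^2/2+O(t)$. Since $D-f\ge0$, the ratio is at least $1-O(t)>\bar\mu$. The step is accepted and the radius is multiplied by $c(1)$.

By (2.4), each iteration adds $O(\sqrt t)$ to the difference between $D-f$ and $\Sigma$, and then multiplies it by $\eta$. That difference therefore remains $O(\sqrt t)$, uniformly in $N$. Hence the first $2N$ accepted steps are $s_0,\ldots,s_{2N-1}$.

At all the corresponding points, (4.3) gives

$$f\ge\frac{(g^u)^2}{2\nu}=\frac{1-O(t^{12})}{2\nu},$$

whereas $f_0=1/(2\nu)+O(\psi^2)$. Thus $f>f_0/2$ at these points.

Finally, fix $t$ and return to the variable $M^{1/2}x$ and the objective $f/t$. The Hessian becomes $\operatorname{diag}(\nu/t,z_0/\beta,\ldots,z_{N-1}/\beta)$ and the initial matrix becomes $I$. The theorem holds with $c_0=t^{11}$ and $L=3/\beta$. □

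**Corollary 5.1.** *Fix the parameters of Algorithm 2.1, and put $\kappa=LN/c_0$ for the problems of Theorem 5.1. Exact steps need more than $(2c_0/L)\kappa$ iterations to halve the error in $f$. From the same $x_0$, $B_0$ and $\Delta_0$, radial steps reduce the error by any factor $\varepsilon\le1/2$ within $O(\log^3(\kappa/\varepsilon))$ iterations.*

*Proof.* The first statement is Theorem 5.1. Exactly one eigenvalue is less than 1, $L$ is constant, and $\|x_0\|=O(\kappa)$. The second statement therefore follows from Theorem 3.1(iii). □

By Theorem 3.1(i), the lower bound is sharp up to logarithmic factors. Adding a constant to $f$ so that $f_0=1$ makes $B_0$ equal to the choice $|f_0|I$ of [1].

## 6. Conclusions

On convex quadratics, the way in which the subproblem is solved can change the order of the iteration count of a BFGS trust region algorithm. Exact steps can need a number of iterations proportional to the condition number, for every fixed averaging weight $\eta<1$, even when the spectrum consists of one outlier and a well-conditioned cluster. The radial step of Liu and Ma solves these examples in polylogarithmically many iterations. It also has a square-root worst-case bound, up to logarithms, when $B_0$ underestimates the largest curvature by at most a constant factor. Exact steps recover that bound when $B_0$ overestimates the Hessian.

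The examples are worst-case constructions in exact arithmetic. Their constant $L$ is very large, their starting gradients have geometrically decaying entries, and we report no numerical experiments. The lower bound does not cover updates at rejected points, rescaling of the initial matrix after the first step, or dogleg and truncated conjugate gradient steps.
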